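# Learning $k$-body Hamiltonians when almost all experiments are corrupted

Claude

*Autonomous unpublished manuscript*

The dynamics of a quantum device reveal its Hamiltonian at the Heisenberg limit [1, 2], and if only $M$ interaction terms are present, they can be found without knowing in advance which ones they are [3–5]. Schreiber and Eisert [6] recently showed that, for $k$-body Hamiltonians on $n$ qubits, the classical processing can also scale with $M$ instead of the $O(n^k)$ candidate terms. A main purpose of such protocols is to examine devices that are not yet known to work. This raises the question of how much of the data has to be right.

Existing guarantees cover errors that are small or evenly spread. Robust phase estimation [7] tolerates a bounded preparation and measurement error in every shot, and Hamiltonian learning can be made robust to such errors as well [1, 3, 4, 8]. The analysis of Ref. [6] admits biased and correlated errors in the estimated frequencies. For the coefficient vector $\mu$ and its best $M$-term approximation $\mu_M$, it gives a bound of the form

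$$\|\mu-\hat\mu\|_2^2\le(1+\varepsilon)\|\mu-\mu_M\|_2^2+C\rho^2, \tag{1}$$

where $\rho^2$ is the energy of the errors, provided they do not anticipate later random choices of the protocol. Devices also fail in other ways. A cosmic-ray impact can spoil a stretch of data outright, and a fluctuating defect can change the device between runs [9, 10]. One gross error already puts a floor under Eq. (1) that longer evolutions do not remove. Repetition does not help if the errors depend on the setting, because the same settings then fail every time.

Classical statistics treats such data as adversarially corrupted. If the correct data are a minority, the goal becomes a short list containing a good estimate [11]. For linear regression from random examples, the known list-decoding algorithms have an exponent that grows as the correct fraction shrinks [12], and there is evidence that this is necessary [13], unless the examples come in batches [14]. Sparse recovery has been studied with a minority of adversarial outliers [15, 16], with random outliers [17], and for random mixtures of signals [18]. Adversarial corruption has also entered state tomography [19]. To our knowledge, no Heisenberg-limited Hamiltonian learning protocol has been shown to withstand a constant fraction of adversarially chosen experiments.

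**Our contribution.** We show that any constant fraction $\alpha>0$ of correct experiments suffices. Each of our experiments returns one phase, to constant precision. An adversary who knows the Hamiltonian and every random choice of the protocol may replace all but a fraction $\alpha$ of these phases. We use $\tilde O(M)$ non-adaptive experiments with total evolution time $\tilde O(M/\epsilon)$. For each fixed $k$-body Hamiltonian with $\|\mu\|_2\le1$, with probability $0.99$, the decoder returns at most $\lfloor1/\alpha\rfloor$ candidates, one of which satisfies

$$\|\mu-\hat\mu\|_2\le C\,3^{k/2}\|\mu-\mu_M\|_2+\epsilon. \tag{2}$$

Decoding takes time $\tilde O(M^2)$. Here $\alpha$ is fixed, and $\tilde O$ hides a factor $2^{O(k)}\,\mathrm{polylog}(n/\epsilon)$.

A sparse Hamiltonian is thus identified uniquely when 49% of the experiments are corrupted, and up to 100 candidates when 99% are. The threshold $1/2$ and the list size are optimal and do not depend on $k$. For constant $k$, the number of experiments and the evolution time are optimal up to polylogarithmic factors among non-adaptive experiments of this type, even on a perfect device. A slower decoder works for all exactly $M$-sparse Hamiltonians simultaneously.

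Three things are given up relative to Ref. [6]. Decoding is quadratic in $M$, and hence sublinear in the ambient dimension only for $M\ll n^{k/2}$. The tail factor in Eq. (2) is a constant for fixed $k$, instead of $1+\varepsilon$. Finally, each experiment runs $\tilde O(1)$ evolutions of the kind used there in coherent succession. We show that some such combination of different bases is necessary.

The proof has two parts. Sects. II–V make sublinear-time recovery tolerate a small fraction of gross errors. Sects. VI and VII then let the dynamics compute a list-decodable encoding of the required data. This code has to act on real numbers with small coefficients, since every coefficient is paid for in evolution time.

**I. Setting and access model.** Let $H=\sum_{P\in\mathcal P}\mu_PP$, where $\mathcal P$ is the set of non-identity Pauli strings of weight at most $k$. We assume $\|\mu\|_2\le1$ and $M\le|\mathcal P|$. As in Refs. [3, 6], random Pauli pulses project $H$ onto a *sector*, which consists of the terms diagonal in a product basis $\beta\in\{x,y,z\}^n$. Labeling these terms by their supports $c\in\mathcal C_k=\{c\in\mathbb F_2^n:1\le|c|\le k\}$ and calling their coefficients $x_c$, the eigenvalues are

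$$f_x(b)=\sum_cx_c\chi_b(c),\qquad\chi_b(c)=(-1)^{b\cdot c}.$$

A *query* is a linear functional $Q(\mu)=(f_x(b)-f_x(b'))/\sqrt2$, specified by $\beta,b,b'$.

A GHZ preparation circuit maps one qubit onto the span of two distinct eigenstates $b,b'$. Evolving for time $\sqrt2\pi|t|$ and undoing the circuit adds $2\pi tQ(\mu)$ to the relative phase of that qubit, with the sign of $t$ set by the order of $b,b'$. Queries with $b=b'$ vanish and are skipped. A *phase experiment* applies several such segments to $|+\rangle$ and estimates

$$\phi(\mu)=\sum_jt_jQ_j(\mu)\bmod1 \tag{3}$$

from $X$ and $Y$ measurements. Its duration is $\sqrt2\pi\sum_j|t_j|$. A reported value $y$ is *correct for $\mu$* if $|y-\phi(\mu)|_{\mathbb T}\le\tau$, where $|\cdot|_{\mathbb T}$ is the distance to the nearest integer and $\tau$ depends only on $\alpha$. On a device whose preparation, projection and measurement errors are a small multiple of $\tau$, logarithmically many shots give a correct value with high probability. Nothing is assumed about incorrect values.

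Throughout, $\epsilon,\delta\in(0,1/2)$, $\alpha\in(0,1]$, and

$$L=\lfloor1/\alpha\rfloor,\qquad\gamma=\frac14\Big(\alpha-\frac1{L+1}\Big)\in\Big(0,\frac1{(L+1)^2}\Big].$$

The letter $C$ denotes absolute constants, and $\tilde O$ hides $2^{O(k)}\mathrm{poly}(1/\gamma,\log(n/\epsilon\delta))$. We do not count the Pauli pulses. Decoding time counts arithmetic operations, with random access to the list of experiments.

We write $\mathrm e(t)=e^{2\pi it}$, and $\|v\|_{\rm av}$ for the root mean square of the entries of $v$. A *$\lambda$-expander* is a regular multigraph whose normalized adjacency matrix $A$ satisfies

$$\|Af-\bar f\|_{\rm av}\le\lambda\|f-\bar f\|_{\rm av} \tag{4}$$

for every $f$ with mean $\bar f$. Such graphs exist on any number of vertices with degree $D=\mathrm{poly}(1/\lambda)$ [20]. We write $f|_v$ for the $D$ values of $f$ on the neighbors of $v$.

**II. A clipped measurement primitive.** Clipping turns a few gross errors into errors of small energy. It leaves the signal nearly intact if the signal has a bounded fourth moment. Call $x$ *$\kappa$-flat* if $\mathbb E_bf_x(b)^4\le\kappa\|x\|_2^4$. By Bonami's inequality [21], every $x$ supported on $\mathcal C_k$ is $9^k$-flat.

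Let $\mathcal C$ be any set of nonzero binary strings of a common length. Draw $m$ independent uniform pairs $(z_i,z_i')$ of strings of that length, and define

$$\Phi_{ic}=\frac{\chi_{z_i}(c)-\chi_{z_i'}(c)}{\sqrt2},\qquad\Phi^\sharp_\sigma(y)=\frac1m\Phi^T\mathrm{clip}_{\theta\sigma}(y),$$

where $\mathrm{clip}_a$ projects each entry onto $[-a,a]$. For an absolute constant $\epsilon_0<1$ fixed in Sect. IV, put $\epsilon_1=(\epsilon_0/10)^2$, $\theta^2=4\kappa/\epsilon_1$ and $\eta_0=\epsilon_1/\theta^2$.

**Lemma 1** (Clipped correlation). *Let $\kappa,s\ge1$ and $m\ge C\kappa^2s\log^4(2|\mathcal C|)\log(1/\delta)$. With probability at least $1-\delta$, both of the following hold.*

*(a) Every $2s$-sparse $x$ satisfies $\|\Phi x\|_{\rm av}\le2\|x\|_2$.*

*(b) For every $s$-sparse, $\kappa$-flat $x$, every $\sigma\ge\|x\|_2$, every $e$, and every $y$ that equals $\Phi x+e$ outside at most $\eta_0m$ rows,*

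$$\|(\Phi^\sharp_\sigma(y)-x)_W\|_2\le\epsilon_0\sigma+2\|e\|_{\rm av}\qquad\text{for all }|W|\le s.$$

*Proof.* The columns of $\Phi$ sample an orthonormal system bounded by $\sqrt2$. For this $m$, the restricted isometry theorem for such systems [22, Ch. 12] gives, with probability $1-\delta/2$,

$$\big|\|\Phi x\|_{\rm av}^2-\|x\|_2^2\big|\le\epsilon_1\|x\|_2^2\qquad\text{for all }2s\text{-sparse }x. \tag{5}$$

This implies (a).

Let $\varphi(t)=\min(t^2,\theta^2)$. For a flat unit vector $x$, an entry $F$ of $\Phi x$ has $\mathbb EF^2=1$ and $\mathbb EF^4\le4\kappa$, so $\mathbb E\varphi(F)\ge1-\epsilon_1$. The function $\varphi$ is $2\theta$-Lipschitz. By symmetrization and contraction [23], the largest deviation of its empirical mean from its expectation over $\|x\|_1\le\sqrt s$ has expectation at most $C\theta\sqrt{s\log(2|\mathcal C|)/m}$. Since $0\le\varphi\le\theta^2$, McDiarmid's inequality bounds this deviation by $\epsilon_1$ with probability $1-\delta/2$.

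Now $(t-\mathrm{clip}_\theta t)^2\le t^2-\varphi(t)$. Together with Eq. (5) and scaling, this gives $\|\Phi x-\mathrm{clip}_{\theta\sigma}\Phi x\|_{\rm av}\le\sqrt{3\epsilon_1}\,\sigma$. Clipping is 1-Lipschitz, and an exceptional row changes a clipped value by at most $2\theta\sigma$. Hence

$$\|\mathrm{clip}_{\theta\sigma}y-\Phi x\|_{\rm av}\le\sqrt{3\epsilon_1}\,\sigma+\|e\|_{\rm av}+2\theta\sigma\sqrt{\eta_0}\le4\sqrt{\epsilon_1}\,\sigma+\|e\|_{\rm av}.$$

By Eq. (5), the left side of (b) is at most $\epsilon_1\sigma$ plus twice this quantity. ∎

**III. Identification and estimation.** We use the hashing and sign shifts of Ref. [6] inside a greedy iteration in the style of Refs. [24, 25]. Fix $g_1,\dots,g_\ell\in\mathbb F_2^n$, with $\ell=O(k\log n)$, such that every $c\in\mathcal C_k$ can be recovered from the bits $g_j\cdot c$ in time $\mathrm{poly}(k,\log n)$ despite a constant fraction $\beta_0$ of errors. These are obtained by encoding the BCH syndrome of $c$ [26] with a good binary linear code [27]. Set $g_0=0$.

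Choose $r$ with $8M^2\le2^r<16M^2$, and let $R=\lceil C\log(1/\delta)\rceil$, $s=M(R+1)$ and $\kappa=C9^kr^2$. Draw two matrices as in Lemma 1 with a common $m=\tilde O(M)$, namely $\Phi$ for the set $\mathcal C_k$ and $\Psi$ for the set $\mathbb F_2^r\setminus\{0\}$.

The *estimation block* consists of the $m$ queries given by $\Phi$. For identification, draw $R$ independent pairs of a uniform linear map $h:\mathbb F_2^n\to\mathbb F_2^r$ and a uniform shift $a\in\mathbb F_2^n$. For each pair and each $j=0,\dots,\ell$, an *identification block* queries the strings $a+g_j+h^Tz_i$ and $a+g_j+h^Tz_i'$, where $(z_i,z_i')$ are the samples defining $\Psi$. Its exact values are

$$\Psi w^{(j)}(x),\qquad w^{(j)}(x)_v=\sum_{c:\,hc=v}\chi_{a+g_j}(c)\,x_c.$$

Denote the data by $y^{\rm est}$ and $y^{(j)}$. The decoder has a resolution $\epsilon'\in(0,1)$. It starts from $\hat x=0$, $\sigma=1$ and repeats the following steps while $\sigma\ge\epsilon'$.

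1. For each pair $(h,a)$, form $\hat x^h$ by keeping only one largest entry of $\hat x$ in each bucket $h^{-1}(v)$. Compute $u^{(j)}=\Psi^\sharp_\sigma\big(y^{(j)}-\Psi w^{(j)}(\hat x^h)\big)$. For the $M$ buckets with largest $|u_v^{(0)}|$, pass the signs of $u_v^{(j)}u_v^{(0)}$ to the label decoder. Collect all resulting labels in a set $T\subseteq\mathcal C_k$.
2. Put $W=T\cup\operatorname{supp}\hat x$. Let $\hat x'$ retain the $M$ largest entries of $\hat x+\big(\Phi^\sharp_{2\sigma}(y^{\rm est}-\Phi\hat x)\big)_W$.
3. If $\|\hat x'-\hat x\|_2>3\sigma$, stop. Otherwise replace $\hat x$ by $\hat x'$ and halve $\sigma$.

It then returns $\hat x$. The thinning in step 1 is what allows anticipating errors. An adversary who knows $h$ could otherwise plant many small false terms in one bucket, where they would add coherently. With fast Walsh–Hadamard transforms of length $2^r$, each round takes time $\tilde O(M^2)$.

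**IV. Recovery guarantee for one sector.** Suppose that, outside at most $\eta_0m$ rows of each block, the data equal the exact values plus a vector $e$. Its energy is

$$\rho^2=\|e^{\rm est}\|_{\rm av}^2+\frac1R\sum_{(h,a)}\Big(\|e^{(0)}\|_{\rm av}^2+\frac1\ell\sum_{j=1}^\ell\|e^{(j)}\|_{\rm av}^2\Big). \tag{6}$$

**Theorem 1** (One-sector recovery). *Fix $S\subseteq\mathcal C_k$ with $|S|\le M$. With probability at least $1-\delta$ over the queries, for every $x$ supported on $S$ with $\|x\|_2\le1$ and all data of the above form, the output satisfies $\|x-\hat x\|_2\le C(\rho+\epsilon')$.*

*Proof.* Call $h$ *good* if it is injective on $S\cup\{0\}$ and sends at most $\kappa/9^k$ elements of $S+S$ to each bucket. Injectivity fails with probability at most $1/8$. A random linear map on at most $2^r$ keys has expected largest bucket $O(r\log r)$ [28], so the second condition also fails with probability at most $1/8$. After adjusting constants, with probability $1-\delta$ at least half of the maps are good and Lemma 1 holds for both matrices. Assume this. Given the data, fix a good map whose bracket in Eq. (6) is at most $2\rho^2$.

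For $x'$ supported on $S$, the vector $w^{(j)}(x')$ has the same norm as $x'$. It is also $\kappa$-flat. Indeed, $f_{x'}^2$ has its spectrum in $S+S$, so Parseval's identity and Cauchy–Schwarz within each bucket give

$$\mathbb E_zf_{x'}(a+g_j+h^Tz)^4\le\frac\kappa{9^k}\,\mathbb E_bf_{x'}(b)^4\le\kappa\|x'\|_2^4.$$

We maintain the following invariant, for a small constant $c_0$ and some $U\subseteq S$:

$$\hat x=x_{S\setminus U}-d,\qquad\|x_U\|_2\le\sigma,\qquad\|d\|_2\le c_0\sigma. \tag{7}$$

It holds initially with $U=S$. We show that it survives every round in which $\rho\le c_0\sigma/16$.

*Identification.* Compare $w^{(j)}(x_{S\setminus U})$ with $w^{(j)}(\hat x^h)$ in one bucket. The bucket contains at most one label $c\in S\setminus U$. Let $c'$ be the label kept in $\hat x^h$. If $c'=c$, the difference has modulus $|d_c|$. Otherwise $|\hat x_c|\le|\hat x_{c'}|=|d_{c'}|$, and the difference is at most $|d_c|+2|d_{c'}|$, where absent labels contribute zero. The two vectors therefore differ by a $2M$-sparse vector of norm at most $\sqrt5\|d\|_2$. Treating its image under $\Psi$ as noise, Lemma 1 gives

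$$\|(u^{(j)}-w^{(j)}(x_U))_V\|_2\le\nu_j:=\epsilon_0\sigma+9\|d\|_2+2\|e^{(j)}\|_{\rm av}\qquad\text{for all }|V|\le s.$$

Let $V$ now be the selected buckets. They carry the $M$ largest entries of $u^{(0)}$, so

$$\|w^{(0)}(x_U)_{h(U)\setminus V}\|_2\le\|u^{(0)}_{h(U)\setminus V}\|_2+\nu_0\le\|u^{(0)}_{V\setminus h(U)}\|_2+\nu_0\le2\nu_0. \tag{8}$$

A wrong sign of $u^{(j)}_{hc}$, for $c\in U$, requires an error of at least $|x_c|$ in that entry. Labels with a wrong sign at $j=0$ thus carry energy at most $\nu_0^2$. Labels with more than $\beta_0\ell$ other wrong signs carry energy at most $\sum_{j\ge1}\nu_j^2/(\beta_0\ell)$. All remaining labels of $U$ in selected buckets are decoded correctly. Consequently

$$\|x_{U\setminus T}\|_2\le C_1(\epsilon_0\sigma+\|d\|_2+\rho),$$

where $C_1$ depends only on $\beta_0$. Choose $c_0=1/(8C_1+8)$ and $\epsilon_0=c_0/16$. Outside $W$ we have $x=x_U+d$, and hence

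$$\|x_{S\setminus W}\|_2\le\|x_{U\setminus T}\|_2+\|d\|_2\le\sigma/2.$$

*Estimation.* The residual $x-\hat x$ is $2M$-sparse, $9^k$-flat and of norm at most $2\sigma$. By Lemma 1, the vector thresholded in step 2 lies within $2\epsilon_0\sigma+2\rho$ of $x_W$. As $x_W$ is $M$-sparse, thresholding at most doubles this distance, so $\|\hat x'-x_W\|_2\le c_0\sigma/2$. This is Eq. (7) at scale $\sigma/2$ with $U=S\setminus W$. In particular $\|x-\hat x'\|_2\le\sigma$, so step 3 does not stop.

Let $\sigma_*$ be the first scale below $\max(16\rho/c_0,\epsilon')$. On reaching it, the error is at most $2\sigma_*$. By step 3, all later rounds together move the estimate by at most $6\sigma_*$. ∎

The set $S$ enters the probability estimate only through the maps $h$. An *exhaustive* decoder avoids them by letting $T$ index the $M$ largest entries of $\Phi^\sharp_{2\sigma}(y^{\rm est}-\Phi\hat x)$ outside $\operatorname{supp}\hat x$. The comparison in Eq. (8) then gives $\|x_{S\setminus W}\|_2\le2(2\epsilon_0\sigma+2\rho)\le\sigma/2$, and the rest of the proof is unchanged. This decoder takes additional time $\tilde O(Mn^k)$ per round and succeeds for all $S$ simultaneously.

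**V. From one sector to $k$-body Hamiltonians.** We cover $\mathcal P$ by random sectors, following Refs. [3, 6].

**Theorem 2** (Recovery with few outliers). *Let $\epsilon'=\Theta(3^{-k/2}\epsilon)$ with $\epsilon'<1$. There are a random list of $\tilde O(M)$ queries, a number $\eta\ge1/\tilde O(1)$ and a decoder running in time $\tilde O(M^2)$ with the following property. For each $\mu$, with probability at least $1-\delta$, from any answers of which all but a fraction $\eta$ are accurate to $\epsilon'$, the decoder returns an $M$-sparse $\hat\mu$ with*

$$\|\mu-\hat\mu\|_2\le C\,3^{k/2}\big(\delta^{-1/2}\|\mu-\mu_M\|_2+\epsilon'\big).$$

*With the exhaustive decoder, the event holds for all $M$-sparse $\mu$ simultaneously.*

*Proof.* Draw $n_s=\lceil C3^k\log(|\mathcal P|/\delta)\rceil$ uniform bases. By a Chernoff bound, with probability $1-\delta/3$ every $P\in\mathcal P$ lies in at least $3^{-k}n_s/2$ of the sectors. In each sector $\beta$, apply Theorem 1 with failure probability $\delta/(3n_s)$ to the restriction $x^\beta$ of $\mu_M$. Take $\eta$ to be $\eta_0$ divided by the total number of blocks. Then no block has more than $\eta_0m$ inaccurate answers.

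The noise $e$ consists of the contribution of $\mu-\mu_M$ and of entries bounded by $\epsilon'$. Every queried string is uniformly distributed, so the tail contributes a mean square of at most $2\|\mu-\mu_M\|_2^2$ to each query. This contribution does not depend on the adversary. By Markov's inequality, with probability $1-\delta/3$,

$$\frac1{n_s}\sum_\beta\rho_\beta^2\le C\big(\delta^{-1}\|\mu-\mu_M\|_2^2+\epsilon'^2\big).$$

For $M$-sparse $\mu$ this always holds.

Define $\tilde\mu_P$ by averaging the estimates, zeros included, over all sectors containing $P$. Convexity gives

$$\|\tilde\mu-\mu_M\|_2^2\le\frac{2\cdot3^k}{n_s}\sum_\beta\|\hat x^\beta-x^\beta\|_2^2.$$

Keeping the $M$ largest entries at most doubles the distance to $\mu_M$, and the claim follows. ∎

**VI. From few outliers to a constant fraction.** Two weaknesses remain. The fraction $\eta$ is small, and ordinary phase estimation fails if an adversary erases one of its time scales. The first is removed by the expander construction of Ref. [29], with $\ell_1$ decoding [15] on each neighborhood.

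**Lemma 2** (Distance amplification). *There are $m_1\mathrm{poly}(1/\eta)$ signed sums $Y_i$, each of $\mathrm{poly}(1/\eta)$ entries of a vector $X\in\mathbb R^{m_1}$, with the following property. Given all but a fraction $2^{-10}$ of the $Y_i$ to accuracy $\epsilon'$, and arbitrary values for the others, one obtains all but a fraction $\eta$ of the $X_i$ to accuracy $8\epsilon'$, in time $m_1\mathrm{poly}(1/\eta)$.*

*Proof.* Take a $(\sqrt\eta/2)$-expander on the $m_1$ indices, of degree $D_1$. Fix a sign matrix $G$ with $D_1$ columns and $CD_1$ rows such that, for every $\Delta$,

$$\operatorname{avg}_i|(G\Delta)_i|\ge\tfrac12\|\Delta\|_2,\qquad\|G\Delta\|_{\rm av}\le2\|\Delta\|_2.$$

A random sign matrix has both properties with positive probability. The first follows from Khintchine's inequality with symmetrization and contraction, and the second is the standard bound on its operator norm [22, 23]. The sums are the entries of $G(X|_v)$ for all vertices $v$.

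Estimate each $X|_v$ by $\ell_1$ regression. At least three quarters of the vertices have at most a fraction $2^{-8}$ of inaccurate rows. For such a vertex, let $\Delta$ be the estimation error. By Cauchy–Schwarz, the inaccurate rows contribute at most $\|\Delta\|_2/8$ to $\operatorname{avg}_i|(G\Delta)_i|$. By optimality of the regression, the contribution of the other rows exceeds theirs by at most $2\epsilon'$. Thus $\|\Delta\|_2/2\le\|\Delta\|_2/4+2\epsilon'$, that is, $\|\Delta\|_2\le8\epsilon'$.

Finally, take the median of the $D_1$ estimates of each $X_i$. It can be inaccurate only if at least half the neighbors of $i$ have failed. By Eq. (4) and Chebyshev's inequality, this happens for at most a fraction $\eta$ of the indices. ∎

The second weakness is removed by a real-valued form of Chinese remaindering with errors [30].

**Lemma 3** (Frequency code). *For $\Lambda\ge2$ there is a list of $\mathrm{polylog}\,\Lambda$ numbers $t\in(0,40]$ with the following property. If $|Y|\le\Lambda$ and $\|z-(\mathrm e(tY))_t\|_{\rm av}^2\le2^{-7}$, then $Y$ can be computed from $z$ to accuracy $1/5$ in time $\mathrm{polylog}\,\Lambda$.*

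*Proof.* Choose $J=O(\log\Lambda)$ distinct primes in an interval $[p_0,2p_0]$, with $2\le p_0=O(J\log J)$ and $p_0^{J/2}>2(\Lambda+2)$. The list consists of $t=q/p$ for each of these primes $p$ and $q=1,\dots,40p_0$.

For each $p$, choose $Y_p\in\mathbb R/p\mathbb Z$ on a grid of spacing $1/2000$ to maximize $\operatorname{Re}\operatorname{avg}_qz_{p,q}\,\mathrm e(-qY_p/p)$. At least $7/8$ of the primes have mean square error at most $1/16$. For these, the grid point nearest to $Y$ scores more than $0.68$. A point at distance at least $1/10$ from $Y$ modulo $p$ scores at most $1/4+1/4$, by the geometric-series bound

$$\Big|\frac1Z\sum_{q=1}^Z\mathrm e(qt)\Big|\le\frac1{2Z|t|_{\mathbb T}}. \tag{9}$$

So $Y_p$ is within $1/10$ of $Y$ modulo $p$ for all such primes.

Find $f\in[0,1)$ that is within $1/10$, modulo 1, of more than half of the $Y_p$. Then $|Y-f-I|\le1/5$ for an integer $I$ with $|I|\le\Lambda+2$. Rounding $Y_p-f$ yields $I\bmod p$ for all but $J/8$ primes.

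Let $\Pi\ge p_0^J$ be the product of all the primes, and let $I'\in[0,\Pi)$ have the computed residues. The product $E$ of the primes with wrong residues is at most $p_0^{J/4}$, and $(I'-I)/\Pi$ is a multiple of $1/E$. Its distance from $I'/\Pi$ is less than $p_0^{-J/2}/2$. It is the only fraction with denominator at most $p_0^{J/4}$ that is this close, so continued fractions find it. This determines $I$, and we output $f+I$. ∎

Apply Lemma 2 to the values of the queries in Theorem 2, and Lemma 3 to each $Y_i/\epsilon'$. Every query is bounded by $\sqrt{2|\mathcal P|}$, so $\log\Lambda=\tilde O(1)$. We obtain $m_2=\tilde O(M)$ linear functionals $\vartheta_i(\mu)$, each combining $\tilde O(1)$ queries with coefficients at most $40/\epsilon'$ in modulus. We call

$$u(\mu)=\big(\mathrm e(\vartheta_i(\mu))\big)_{i\le m_2}$$

the *base word*. Suppose we know a vector $z$ with

$$\|z-u(\mu)\|_{\rm av}\le1/400. \tag{10}$$

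Then the hypothesis of Lemma 3 fails for at most a fraction $2^7/400^2<2^{-10}$ of the $Y_i$. Lemma 2 and Theorem 2, with $8\epsilon'$ in place of $\epsilon'$, then produce an estimate of $\mu$.

**VII. List decoding.** It remains to achieve Eq. (10) when only a fraction $\alpha$ of the data is correct. Let $\zeta=c_1\gamma^2$ for a sufficiently small absolute constant $c_1$, and let $\lambda=\zeta^2/3$. Place a $\lambda$-expander of degree $D=\mathrm{poly}(1/\gamma)$ on the positions of the base word. For each vertex $v$, the experiments measure a fixed family of linear combinations of $\vartheta|_v$. This family plays the role of a Hadamard code [31] on the torus.

A *guess* at a vertex is a vector $b\in\mathbb C^D$ with entries of modulus one. It is *accurate* for $u\in\mathbb C^D$ if $\max_j|b_j-u_j|\le\zeta$.

**Lemma 4** (Local guesses). *There are a tolerance $\tau=\Theta(\gamma^2)$ and a list $\mathcal N$ of $\mathrm{poly}(1/\gamma)$ vectors in $[0,\mathrm{poly}(1/\gamma)]^D$ with the following property. From any values $(y_t)_{t\in\mathcal N}$ one can compute, in time $\exp(\mathrm{poly}(1/\gamma))$, at most $2/\gamma$ guesses with nonnegative weights of total at most one. For every $\vartheta\in\mathbb R^D$ with $|y_t-t\cdot\vartheta|_{\mathbb T}\le\tau$ on a fraction $a$ of $\mathcal N$, the guesses accurate for $\mathrm e(\vartheta)$ have weight at least $a-\gamma$.*

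*Proof.* Set $q_0=\lceil32/\gamma^2\rceil$, $\tau=1/(8q_0)$, $q_*=q_0!$, $\zeta'=\zeta/(4\pi)$ and $Z=\lceil q_0q_*/\zeta'\rceil$. There is a list $\mathcal N_0$ of $O(q_0^2D\log(ZDq_0))$ vectors $\nu\in\{1,\dots,Z\}^D$ such that

$$|\operatorname{avg}_{\nu\in\mathcal N_0}\mathrm e(\nu\cdot\psi)|\le2/q_0\qquad\text{whenever }\max_j|\psi_j|_{\mathbb T}>\zeta'/q_*. \tag{11}$$

Indeed, Eq. (9) gives the bound $1/q_0$ for the whole box. By Hoeffding's inequality on a net of $(CZDq_0)^D$ points, a random sample of the stated size reproduces all these averages to within $1/q_0$. Put $\mathcal N=\mathcal N_0/q_*$.

For $\psi\in(\mathbb R/\mathbb Z)^D$, let $E(\psi)$ consist of those $\nu$ with $|y_{\nu/q_*}-\nu\cdot\psi|_{\mathbb T}\le2\tau$. Call $\psi,\psi'$ *separated* if $\Delta=\psi-\psi'$ has $\max_j|q_*\Delta_j|_{\mathbb T}>\zeta'$. The factor $q_*$ is needed because points differing by a fraction of small denominator predict many of the same phases.

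For separated points, Eq. (11) applies to $q\Delta$ for every $1\le q<q_0$, since $q$ divides $q_*$. Consider the nonnegative Fejér kernel

$$F(t)=\sum_{|q|<q_0}(1-|q|/q_0)\,\mathrm e(qt).$$

By Eq. (11), the average of $F(\nu\cdot\Delta)$ is at most 3. On $E(\psi)\cap E(\psi')$ we have $|\nu\cdot\Delta|_{\mathbb T}\le1/(2q_0)$, where $F\ge4q_0/\pi^2$. This intersection therefore has density at most $8/q_0\le\gamma^2/4$.

Take a grid of spacing at most $\tau/(ZD)$. Repeatedly pick a grid point with largest $E(\psi)$ among those separated from all earlier picks, as long as $E(\psi)$ has density at least $\gamma$. Each pick gives the guess $\mathrm e(q_*\psi)$. Its weight is the density of the part of $E(\psi)$ not covered by earlier picks, so the weights sum to at most one. A pick with at most $2/\gamma$ predecessors loses at most $\gamma/2$ to overlaps and has weight at least $\gamma/2$. Hence there are at most $2/\gamma$ picks.

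Suppose $a\ge\gamma$, and let $\psi'$ be the grid point nearest to $\vartheta/q_*$. Then $E(\psi')$ has density at least $a$, so some pick is not separated from $\psi'$. The first such pick was preferred to $\psi'$ and has weight at least $a-\gamma/2$. Its guess differs from $\mathrm e(\vartheta)$ by at most $4\pi\zeta'=\zeta$ in each entry. ∎

The guesses must now be joined without knowing which are accurate. Spectral methods have been used for list decoding expander codes [32, 33] and for list-decodable mean estimation [11]. Here they confine all consistent base words to the vicinity of one subspace of constant dimension. The dimension bound adapts the local-to-global correlation argument of Ref. [34].

**Lemma 5** (Joining the guesses). *Let each vertex carry at most $2/\gamma$ guesses of total weight at most one. In time $\exp(\mathrm{poly}(1/\gamma))\,m_2^2\log m_2$ one can compute at most $L$ vectors with the following property. Let $u\in\mathbb C^{m_2}$ have entries of modulus one, and let $a_v$ be the weight of the guesses at $v$ that are accurate for $u|_v$. If the mean $\bar a$ is at least $1/(L+1)+3\gamma$, then one of the vectors satisfies $\|z-u\|_{\rm av}\le1/400$.*

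*Proof.* Let $v_1,\dots,v_D$ be the neighbors of $v$. Embed a guess $b$ at $v$, of weight $w_{v,b}$, as $\xi_{v,b}=D^{-1}\sum_jb_j\mathbf e_{v_j}\in\mathbb C^{m_2}$, where $\mathbf e_i$ are the standard basis vectors. Define

$$K=\sum_{v,b}w_{v,b}\,\xi_{v,b}\xi_{v,b}^\dagger.$$

This matrix is positive semidefinite, has at most $D^2$ nonzero entries per row, and satisfies $|K_{ij}|\le(A^2)_{ij}$.

*Dimension bound.* Let $\Pi$ be an orthogonal projector of rank $d\ge1$, with columns $p_i$. Put $q_i=p_ip_i^\dagger/\|p_i\|_2$, or zero if $p_i=0$. In the Hilbert–Schmidt inner product,

$$|\Pi_{ij}|^2=\|p_i\|_2\|p_j\|_2\langle q_i,q_j\rangle,\qquad0\le\langle q_i,q_j\rangle\le|\Pi_{ij}|,\qquad\sum_i\langle q_i,q_i\rangle=\sum_i\|p_i\|_2^2=d.$$

Cauchy–Schwarz, $\|A\|\le1$ and Eq. (4) give

$$(\operatorname{tr}K\Pi)^2\le d\sum_{ij}(A^2)_{ij}\langle q_i,q_j\rangle\le d\Big(\frac1{m_2}\sum_{ij}|\Pi_{ij}|+\lambda^2d\Big)\le d\big(\sqrt d+\lambda^2d\big).$$

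Thus $d$ orthonormal vectors with $z^\dagger Kz\ge\zeta^2/2$ can exist only if $\zeta^4/4\le d^{-1/2}+\zeta^4/9$, which forces $d\le64\zeta^{-8}$.

Build a subspace $V$ greedily, starting from $V=0$. Let $K_V$ be the compression of $K$ to $V^\perp$, and apply $O(\log m_2)$ power iterations of $K_V$ to each $\mathbf e_i$. If some result has Rayleigh quotient at least $\zeta^2/2$, add it to $V$ and repeat. Some $\mathbf e_i$ has squared overlap at least $1/m_2$ with a top eigenvector, so some result always reaches $\|K_V\|/2$. The procedure therefore ends with $\|K_V\|\le\zeta^2$ and $\dim V\le64\zeta^{-8}$.

*The word $u$ is close to $V$.* Let $g$ be the sum of $w_{v,b}\xi_{v,b}$ over the accurate guesses. Then $|g_i-u_i(Aa)_i|\le\zeta$, and Eq. (4) yields $\|g-\bar au\|_{\rm av}\le\zeta+\lambda$. For any unit vector $z\perp V$, Cauchy–Schwarz gives

$$|z^\dagger g|^2\le m_2\,z^\dagger Kz\le m_2\zeta^2.$$

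Hence the distance from $u$ to $V$ in the norm $\|\cdot\|_{\rm av}$ is at most $3\zeta/\bar a\le c_1\gamma$. Enumerate a $c_1\gamma$-net of the unit ball of $V$ in this norm, and project the entries of each net point onto the unit disc. One of these $\exp(\mathrm{poly}(1/\gamma))$ candidates, $z_*$, lies within $2c_1\gamma$ of $u$.

*Pruning.* Let $\omega=1/3200$. The *score* of $z$ is the average over $v$ of the weight of the guesses with $\|b-z|_v\|_{\rm av}\le\omega$. By Markov's inequality, $\|(z_*-u)|_v\|_{\rm av}\le\omega/2$ outside a fraction $16c_1^2\gamma^2/\omega^2\le\gamma$ of the vertices. As $\zeta\le\omega/2$, the score of $z_*$ is at least $1/(L+1)+2\gamma$.

Among the candidates reaching this score, output a maximal family with pairwise distances above $4\omega$. One member lies within $4\omega+2c_1\gamma\le1/400$ of $u$.

For two members $z,z'$, apply Eq. (4) to $f_i=|z_i-z_i'|^2\in[0,4]$, whose mean exceeds $16\omega^2$. It shows that $\|(z-z')|_v\|_{\rm av}>2\omega$ outside a fraction $\lambda^2/\omega^4$ of the vertices. Wherever this holds, no guess counts for both. If there were $L+1$ members, their exceptional vertices would form a fraction at most $(L+1)^2\lambda^2/\omega^4\le\gamma$. Their scores would then sum to at most $1+(L+1)\gamma$, although they sum to at least $1+2(L+1)\gamma$. So there are at most $L$ members. ∎

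We can now state the main result.

**Theorem 3** (List-decodable Hamiltonian learning). *For every $\alpha\in(0,1]$ there are a tolerance $\tau=\Theta(\gamma^2)$, a random non-adaptive list of $N=\tilde O(M)$ phase experiments, and a decoder running in time $\exp(\mathrm{poly}(1/\gamma))\,\tilde O(M^2)$, with the following properties. Each experiment has $\tilde O(1)$ segments and duration $\tilde O(1/\epsilon)$. On any record, the decoder returns at most $\lfloor1/\alpha\rfloor$ vectors, each $M$-sparse.*

*For each $\mu$ supported on $\mathcal P$ with $\|\mu\|_2\le1$, the following holds with probability at least $1-\delta$ over the list. For every record with at least $\alpha N$ entries correct for $\mu$, one returned vector satisfies*

$$\|\mu-\hat\mu\|_2\le C\sqrt{3^k/\delta}\;\|\mu-\mu_M\|_2+\epsilon. \tag{12}$$

*With additional decoding time $\tilde O(Mn^k)$, this event holds for all $M$-sparse such $\mu$ simultaneously.*

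*Proof.* Take $\epsilon'$ to be a sufficiently small constant multiple of $3^{-k/2}\epsilon$. For each vertex $v$ and each $t\in\mathcal N$, perform the experiment with phase $t\cdot\vartheta(\mu)|_v$. It has the form of Eq. (3), with $\tilde O(1)$ queries and coefficients $\tilde O(1/\epsilon)$. There are $m_2|\mathcal N|=\tilde O(M)$ experiments.

Apply Lemma 4 at every vertex. If a fraction $\alpha$ of the record is correct, the guesses accurate for the base word have mean weight at least $\alpha-\gamma=1/(L+1)+3\gamma$. Lemma 5 returns at most $L$ vectors, one of which satisfies Eq. (10). Decode each of them by Lemma 3, Lemma 2 and Theorem 2, substituting zero wherever a subroutine finds no answer. The vector satisfying Eq. (10) yields Eq. (12).

Lemmas 2–5 hold for every input. The only probabilistic event is therefore that of Theorem 2, which does not depend on the record. ∎

Three consequences describe what this means for a device.

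- *Switching Hamiltonians.* Suppose the device follows one of several fixed $M$-sparse $k$-body Hamiltonians in each experiment, with the choice unlabeled and arbitrary. Every Hamiltonian realized correctly in a fraction $\alpha$ of the experiments appears on the list to accuracy $\epsilon$, except with probability $\delta$ each.
- *Corrupted shots.* Take $\alpha=3/4$ and equally many shots for each experiment. If an adversary flips a fraction $c$ of all individual outcomes, at most a quarter of the experiments lose more than a fraction $4c$. The other phases move by $O(c)$. So a sufficiently small $c>0$, independent of $n,M,k$ and $\epsilon$, still permits unique recovery.
- *Corruption in bursts.* One may estimate the $\tilde O(1)$ segment phases of an experiment separately, with $\tilde O(1)$ shots each, and add them classically. The theorem then needs only the operations of Ref. [6], provided a fraction $\alpha$ of these groups of runs is left intact.

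**VIII. Resource requirements.** Including shots, the protocol uses

$$N_{\rm shots}=\tilde O(M),\qquad T=\tilde O(M/\epsilon). \tag{13}$$

Both are polynomial in $1/\gamma$ and singly exponential in $k$. Only the decoding time is exponential in $\mathrm{poly}(1/\gamma)$. We have not optimized the constants, which are large.

The list size cannot be reduced. Split the experiments evenly among $L$ Hamiltonians at pairwise distances above $2\epsilon$. Up to rounding of $N/L$, each is then correct on a fraction at least $\alpha$ of the same record. In particular, unique recovery fails at $\alpha=1/2$.

Combining sectors within an experiment is also necessary. Take any fixed list in which each experiment uses one sector. One of the $3^k$ Pauli strings $P$ with support $\{1,\dots,k\}$ lies in at most a fraction $3^{-k}$ of these sectors. The all-zero record is then correct on a fraction $1-3^{-k}$ for every Hamiltonian $aP$ with $|a|\le1$. For $\alpha\le1-3^{-k}$, a list covering these Hamiltonians needs $\Omega(1/\epsilon)$ entries.

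Finally, for constant $k$ and $\alpha$, robustness costs only polylogarithmic factors within this class of experiments.

**Proposition 1.** *Let $\epsilon\le1/4$ and $M\ge C\log(2L)$. Suppose a non-adaptive protocol of ideal phase experiments returns at most $L$ candidates and, for each $M$-sparse $\mu$ with $\|\mu\|_2\le1$, achieves error $\epsilon$ with probability $2/3$. Then it uses $\Omega(M)$ shots and total evolution time $\Omega(M/\epsilon)$.*

*Proof.* Give $M$ fixed terms independent uniform coefficients $\pm4\epsilon/\sqrt M$. A successful candidate has at most $M/16$ wrong signs, so Fano's inequality requires $\Omega(M)$ bits of mutual information.

Condition on the random choices of the protocol. A shot of duration $t$ produces a qubit with relative phase $\varphi=\sum_Pw_P\mu_P$, where $|w_P|\le2t$. Averaged over $\mu$, its overlap with $|-\rangle$ is $p\le\mathbb E\varphi^2/4\le16t^2\epsilon^2$. The entropy of the averaged state is at most $\min(1,2\sqrt p)\le\min(1,8t\epsilon)$. Holevo's bound and subadditivity give both claims. ∎

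For unrestricted protocols, Shin and Tong prove a lower bound of order $M^{1-1/(2k)}/\epsilon$ on the evolution time [5]. We do not claim optimality in that larger class.

**IX. Outlook.** The main remaining question is whether decoding can be made nearly linear in $M$. Our estimation step evaluates sparse polynomials at unstructured points, and we do not know a set of points that allows fast evaluation while satisfying Lemma 1. It is also open whether the guarantee for all sparse Hamiltonians can be combined with decoding time polylogarithmic in $n$ at the same experimental cost, and whether the decoding time can be polynomial in $1/\gamma$. Lemmas 2–5 use neither sparsity nor locality. They apply to any non-adaptive scheme whose data are bounded frequencies that can be added coherently, which suggests applications in sensing and gate calibration.

---

[1] H.-Y. Huang, Y. Tong, D. Fang, and Y. Su, *Physical Review Letters* **130**, 200403 (2023).

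[2] A. Bakshi, A. Liu, A. Moitra, and E. Tang, in *FOCS* (2024), pp. 1037–1050.

[3] M. Ma, S. T. Flammia, J. Preskill, and Y. Tong, arXiv:2410.18928 (2024).

[4] A. Abbas, N. Cerrato, F. Escudero Gutiérrez, D. Grinko, F. A. Mele, and P. Sinha, arXiv:2509.09813 (2025).

[5] M. Shin and Y. Tong, arXiv:2609.26596 (2026).

[6] F. J. Schreiber and J. Eisert, *Learning k-body Hamiltonians via sublinear-time sparse recovery*.

[7] S. Kimmel, G. H. Low, and T. J. Yoder, *Physical Review A* **92**, 062315 (2015).

[8] Z. Xu, G. Liu, and S. Chen, arXiv:2611.05561 (2026).

[9] M. McEwen et al., *Nature Physics* **18**, 107 (2022).

[10] P. V. Klimov et al., *Physical Review Letters* **121**, 090502 (2018).

[11] M. Charikar, J. Steinhardt, and G. Valiant, in *STOC* (2017).

[12] S. Karmalkar, A. Klivans, and P. Kothari, in *NeurIPS* (2019); P. Raghavendra and M. Yau, in *SODA* (2020).

[13] I. Diakonikolas, D. Kane, A. Pensia, T. Pittas, and A. Stewart, in *NeurIPS* (2021).

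[14] A. Das, A. Jain, W. Kong, and R. Sen, in *ICML* (2023).

[15] E. J. Candès and T. Tao, *IEEE Transactions on Information Theory* **51**, 4203 (2005).

[16] S. Karmalkar and E. Price, in *SOSA* (2019).

[17] X. Chen and A. De, in *SODA* (2020).

[18] D. Yin, R. Pedarsani, Y. Chen, and K. Ramchandran, *IEEE Transactions on Information Theory* **65**, 1430 (2019).

[19] M. Aliakbarpour, V. Braverman, N.-H. Chia, and Y. Liu, in *FOCS* (2025).

[20] S. Hoory, N. Linial, and A. Wigderson, *Bulletin of the American Mathematical Society* **43**, 439 (2006).

[21] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014), Ch. 9.

[22] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing* (Birkhäuser, 2013).

[23] M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991).

[24] A. C. Gilbert, M. J. Strauss, J. A. Tropp, and R. Vershynin, in *STOC* (2007), pp. 237–246.

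[25] D. Needell and J. A. Tropp, *Applied and Computational Harmonic Analysis* **26**, 301 (2009).

[26] Y. Dodis, R. Ostrovsky, L. Reyzin, and A. Smith, *SIAM Journal on Computing* **38**, 97 (2008).

[27] J. Justesen, *IEEE Transactions on Information Theory* **18**, 652 (1972).

[28] N. Alon, M. Dietzfelbinger, P. B. Miltersen, E. Petrank, and G. Tardos, *Journal of the ACM* **46**, 667 (1999).

[29] N. Alon, J. Bruck, J. Naor, M. Naor, and R. M. Roth, *IEEE Transactions on Information Theory* **38**, 509 (1992).

[30] O. Goldreich, D. Ron, and M. Sudan, *IEEE Transactions on Information Theory* **46**, 1330 (2000).

[31] O. Goldreich and L. A. Levin, in *STOC* (1989).

[32] V. Guruswami and P. Indyk, in *STOC* (2003).

[33] F. G. Jeronimo, S. Srivastava, and M. Tulsiani, in *STOC* (2021).

[34] B. Barak, P. Raghavendra, and D. Steurer, in *FOCS* (2011).
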